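# THE EQUILIBRIUM SELECTED BY DECOMPOSITION IN TRAFFIC ASSIGNMENT IS PSPACE-HARD TO PREDICT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The equilibrium link flows of a traffic network need not determine how much flow each origin contributes to a link. A decomposition algorithm makes this choice implicitly. We show that predicting the choice is PSPACE-complete for the block Gauss-Seidel method with two origins and strictly increasing affine delays. Here the data are written in binary, the starting flow is part of the input, and subproblems are solved exactly. It is hard even to distinguish a limiting flow below 0.01 from one above 0.99 on a link carrying about one unit. The same instances are hard for Jacobi, pipelined and asynchronous versions of the method, under a fairness condition. It follows that the limit of alternating projections between two polytopes is PSPACE-hard to compute to a prescribed number of bits. In contrast, with two origins and positive slopes of polynomially bounded ratio, the Gauss-Seidel limit can be computed to any precision in polynomial time.

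## 1. INTRODUCTION

Large traffic assignment problems are commonly solved one origin at a time. Sequential, parallel and pipelined methods of this kind were developed in [Chen and Meyer 87], where the accumulation points of the pipelined method are shown to be optimal. The objective depends only on total link flows, so there may be a whole polytope of optimal solutions, and such a theorem does not say which one is obtained. The choice matters to a planner who wants to know whose trips use a link. Rules such as entropy maximization have been proposed for making it [Rossi et al. 89], and assignment codes are known to differ in it [Bar-Gera et al. 12].

One might hope that the limit also obeys a rule, so that a faster algorithm could reproduce it. With two origins and strictly increasing affine delays, the sequential method consists of alternating projections between two polyhedra. The iteration is nonexpansive, and its convergence is classical [Cheney and Goldstein 59]. For subspaces, its limit is the solution nearest the starting point.

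We prove that for traffic networks no polynomial-time rule exists, unless P = PSPACE. From a quantified Boolean formula we build a two-origin network and a starting flow for which the limiting split of one link is the truth value of the formula. We treat the methods of Chen and Meyer with exact subproblem solutions, omitting their trust regions and piecewise-linear approximations. The construction uses slopes of exponentially different sizes. A variant uses only the slopes 0 and 1, with exponentially large demands.

The closest results concern algorithms that make discrete choices. Predicting the outcome is PSPACE-complete for local search [Papadimitriou et al. 90] and for Dantzig's simplex rule [Fearnley and Savani 15]. Online subgradient descent on hinge losses can simulate polynomial-space computations [Chatziafratis et al. 19], but its update is discontinuous and need not converge. Noncomputability results for Gauss-Seidel are given in [Boche et al. 25] for functions convex in each variable separately. It is shown in [Baillon et al. 12] that the cycles of projections onto three or more sets have no variational characterization. In our setting the objective is a convex quadratic, an optimal solution can be found in polynomial time, and the iteration never amplifies a perturbation. We know of no earlier hardness result for the limit in this setting.

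Section 2 describes the problem and the methods. Section 3 gives the upper bound, and section 4 shows that the parallel methods follow the sequential one. Section 5 constructs a polytope on which projection steps evaluate a formula. Section 6 realizes it by a network and proves the main theorem. Section 7 lists open questions.

## 2. TRAFFIC ASSIGNMENT WITH TWO ORIGINS

### 2.1. FORMULATION

Consider a directed network with $n$ arcs and node-arc matrix $A$. Commodity $q\in\{1,2\}$ consists of the trips from origin $q$ to its destinations. Its feasible region $\Omega_q=\{x\ge0: Ax=b_q\}$ is assumed nonempty. Arc $j$ has delay $c_j(t_j)=a_j+w_jt_j$, with $a_j,w_j\ge 0$. The equilibria are the solutions of

$$\min\ f(x_1+x_2)\quad\text{s.t. } x_1\in\Omega_1,\ x_2\in\Omega_2,\qquad f(t):=\sum_j\left(a_jt_j+\tfrac12w_jt_j^2\right).$$

All data, including a feasible start $(x_1^0,x_2^0)$, are rational and written in binary.

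We use two standard facts.

* Convex quadratic programs are solvable in polynomial time [Kozlov et al. 79].
* (*Hoffman's bound*) The distance from a point to the solution set of a solvable rational linear system is at most $H$ times its largest constraint violation. Here $H$ depends only on the coefficient matrix, and $\log H$ is polynomially bounded in the size of that matrix [Hoffman 52], [Schrijver 86, Chapter 10].

### 2.2. NOTATION AND METHODS

We write

$\langle u,v\rangle:=\sum_jw_ju_jv_j$ and $\|u\|^2:=\langle u,u\rangle$ (a seminorm if some slopes vanish);

$u\cdot v$ for the ordinary inner product.

Let $x$ be the current flow of commodity $q$, and let $y$ be a flow of the other commodity. An *update* with scale factor $\sigma\ge1$ replaces $x$ by a minimizer $x^+$ of

$$c(x+y)\cdot(\xi-x)+\tfrac\sigma2\|\xi-x\|^2,\qquad \xi\in\Omega_q .$$

This is the scaled separable subproblem of [Chen and Meyer 87]. For $\sigma=1$ the update minimizes $f(\xi+y)$, and we call it a *best response* to $y$.

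In a *run*, at each step $\nu$ each commodity is either left alone or updated. An update of commodity $q$ reads the flow that the other commodity had at some step $\tau_q(\nu)\le\nu$, where $\tau_q$ is nondecreasing. Scale factors may vary. The run is *fair* if the scale factors are bounded, both commodities are updated infinitely often, and $\tau_q(\nu)\to\infty$.

Runs include the block Jacobi order, the pipelined order of Chen and Meyer with one commodity per group, and asynchronous orders with unbounded lags. The *block Gauss-Seidel* method (BGS) is the run

$$v_0=x_2^0,\qquad v_{j+1}=\text{a best response to }v_j ,$$

in which odd indices belong to commodity 1.

One inequality will be used throughout. Put $\gamma=1/\sigma$. The optimality condition for an update is $\langle x^+-x,x^+-X\rangle\le\gamma\,c(x+y)\cdot(X-x^+)$ for all $X\in\Omega_q$. Since $c$ is affine, for every vector $Y$ this reads

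$$\|x^+-X\|^2\le\big\langle(1-\gamma)(x-X)-\gamma(y-Y),\,x^+-X\big\rangle+\gamma\,c(X+Y)\cdot(X-x^+).\tag{1}$$

If $X$ is a best response to $Y$, the last term is nonpositive, and so

$$\|x^+-X\|\le(1-\gamma)\|x-X\|+\gamma\|y-Y\|.\tag{2}$$

## 3. THE SEQUENTIAL METHOD

Linear convergence of BGS follows from the error bound approach of [Luo and Tseng 92]. For two origins the rate can be made explicit.

**Theorem 3.1** Suppose all slopes are positive, and let $\kappa=\max w_j/\min w_j$. Then BGS converges to an equilibrium. Its limit can be computed within $2^{-b}$ in space polynomial in the input size and $b$, and in time polynomial in these quantities and $\kappa$.

Proof: The equilibrium total $t^*$ is unique. Since both commodities have the same matrix $A$, the equilibrium flows of commodity $q$ are exactly the $\xi\in\Omega_q$ with $\xi\le t^*$. Let $D_j$ be the distance from $v_j$ to this set, and put $t=v_j+v_{j+1}$.

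Take an equilibrium flow $\xi$ of the commodity of $v_j$, and decompose the circulation $\xi-v_j$ into conformal cycles. For each arc on which $v_j$ exceeds $t^*$, choose portions of these cycles that just remove the excess. Add to $v_j$ the largest chosen portion of each cycle. The result lies between $v_j$ and $\xi$ on every arc and is at most $t^*$. Since $v_j\le t$, no arc has changed by more than $\sum_e|t_e-t_e^*|$. Hence

$$D_j^2\le n^2\kappa\,\|t-t^*\|^2 .$$

Now let $Y$ be the equilibrium flow nearest to $v_j$, and let $X=t^*-Y$. Inequality (1) with $\gamma=1$ gives $\|v_{j+1}-X\|^2\le-\langle v_j-Y,v_{j+1}-X\rangle$, which is equivalent to

$$\|v_{j+1}-X\|^2+\|t-t^*\|^2\le D_j^2.$$

Thus $D_{j+1}^2\le(1-1/(n^2\kappa))D_j^2$. By (2), every later iterate is within $D_j$ of $X$ or $Y$, according to its commodity. So BGS converges to an equilibrium, and $v_j$ is within $2D_j$ of its limit.

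We have $D_0^2\le2n^2\kappa f(x_1^0+x_2^0)$, so the number of iterations needed is $\kappa$ times a polynomial. Each iteration is a convex quadratic program. By (2), rounding errors accumulate only additively, and polynomially many bits suffice. □

## 4. PARALLEL METHODS

Different runs advance at different speeds, so we compare them by a measure of progress. Give the two starting flows *age* 0. If a flow of age $s$ is updated after reading a flow of age $s'$, give the new flow age

$$s^+=(1-\gamma)s+\gamma(s'+1).$$

In BGS, $v_j$ has age $j$.

**Lemma 4.1** The age of each commodity is nondecreasing, and $0\le s'+1-s\le2$ at every update. In a fair run both ages tend to infinity.

Proof: By induction, the age of a commodity exceeds the age of the last flow it read by at most 1. Its next reading is no older in time, and so has no smaller age. Therefore $s\le s^+\le s'+1$, which continues the induction. In particular the two current ages differ by at most 1, and so $s'\le s+1$.

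If one age were bounded, both would have finite limits $S_1,S_2$. In a fair run, the vanishing of the increments $\gamma(s'+1-s)$ would force both $S_1=S_2+1$ and $S_2=S_1+1$. □

The next proof adapts the two-index estimates of nonlinear semigroup theory [Crandall and Liggett 71].

**Lemma 4.2** Suppose that $\beta>0$ and

$$c(x_1^0+x_2^0)\cdot(x_q^0-\xi)\le\beta\|\xi-x_q^0\|+\beta^2\qquad(\xi\in\Omega_q,\ q=1,2).\tag{3}$$

Suppose also that some BGS iterate $v_I$ is within $\rho$ of the corresponding component of an equilibrium $(x_1^*,x_2^*)$. Then in every run from the same start, each flow $x$ of commodity $q$ with age at least $I$ satisfies

$$\|x-x_q^*\|\le\rho+\beta\sqrt{20I+45}.$$

Proof: We first show by induction that a flow $x$ of age $s$ satisfies

$$\|x-x_q^0\|\le\beta(1+2s).\tag{4}$$

Let $D=\|x^+-x_q^0\|$; we may assume $D>\beta$. Apply (1) with $X,Y$ the starting flows, use (3), and divide by $D$. This gives

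$$D\le(1-\gamma)\beta(1+2s)+\gamma\beta(1+2s')+2\gamma\beta=\beta(1+2s^+).$$

Next we show that, whenever $v_j$ belongs to the same commodity as $x$,

$$\|x-v_j\|^2\le5\beta^2\left[(s-j)^2+4j+1\right].\tag{5}$$

For $j=0$ this follows from (4) and $(1+2s)^2\le5(1+s^2)$. For a starting flow it follows from (4) applied to BGS. For an updated flow and $j\ge1$, use (2) with $X=v_j$ and $Y=v_{j-1}$. Convexity of the square and induction give

$$\begin{aligned}\frac{\|x^+-v_j\|^2}{5\beta^2}&\le(1-\gamma)\left[(s-j)^2+4j+1\right]+\gamma\left[(s'+1-j)^2+4j-3\right]\\&=(s^+-j)^2+4j+1+\gamma(1-\gamma)(s'+1-s)^2-4\gamma .\end{aligned}$$

The last two terms have nonpositive sum by Lemma 4.1. This proves (5).

By (2), $v_{I+1}$ is also within $\rho$ of its equilibrium flow. For ages in $[I,I+2]$, the lemma follows from (5) with $j=I$ or $j=I+1$. A flow of greater age is computed from two flows of age at least $I$, so (2) preserves the bound. □

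## 5. A POLYTOPE THAT COMPUTES

A projection moves all variables together. If each variable is much heavier than the next, however, influence passes essentially in one direction. A variable with no cost then stays in place until a constraint pushes it, and can serve as memory. This is the play operator of hysteresis theory [Krasnosel'skii and Pokrovskii 89].

### 5.1. CASCADES

A *cascade* is a polytope

$$Z=\{z\in R^N: L_i(z)\le z_i\le U_i(z),\ i=1,\dots,N\}$$

whose *walls* $L_i,U_i$ have the following properties.

* They depend only on $z_1,\dots,z_{i-1}$.
* They are piecewise linear and 3-Lipschitz in the maximum norm, with $L_i$ convex and $U_i$ concave.
* They satisfy $0\le L_i\le U_i\le1$ whenever the earlier variables lie between their own walls.

**Notation:**

$\varepsilon:=100^{-N-3}$ and $\eta:=6^{N+1}\varepsilon<\frac12$;

$m_i>0$: masses, with $m_{i+1}\le\varepsilon m_i$;

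$d_i$: speeds, with $|d_i|\le2^N$;

$\delta>0$: step length;

$\mathrm{clip}(a;L,U)$: the point of $[L,U]$ nearest to $a$.

The function clip is 1-Lipschitz in the maximum norm of its three arguments.

A *projection step* takes $z\in Z$ to the minimizer $z^+\in Z$ of $\sum_im_i(z_i^+-z_i-\delta d_i)^2$. Its fixed points are the minimizers on $Z$ of $-\sum_im_id_iz_i$. An *ideal step* instead sets, for $i=1,\dots,N$ in turn,

$$z_i^+=\mathrm{clip}\big(z_i+\delta d_i;\,L_i(z^+),U_i(z^+)\big).\tag{6}$$

**Lemma 5.1** In a projection step, each coordinate satisfies either (6) or $|z_i^+-z_i-\delta d_i|\le\eta\delta$. After $j$ steps from a common start, the projection sequence and the ideal sequence differ by at most $4^ij\eta\delta$ in coordinate $i$.

Proof: Put $y=z+\delta d$ and $R=\max_i|z_i^+-y_i|$. Let $\pi_i$ be the right side of (6). It lies between $z_i^+$ and $y_i$.

Suppose $z_i^+\ne\pi_i$. Move $z_i^+$ a small distance $\alpha$ toward $\pi_i$, and clip the later coordinates in turn to their new walls. The resulting point is in $Z$, and coordinate $l>i$ has moved by at most $3^{l-i}\alpha$. Optimality of $z^+$, as $\alpha\to0$, gives

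$$m_i|z_i^+-y_i|\le\sum_{l>i}m_l3^{l-i}R\le6\varepsilon m_iR .$$

In this case $|z_i^+-z_i|\le2^N\delta+6\varepsilon R$. If instead $z_i^+=\pi_i$, then $|z_i^+-z_i|\le\max\{2^N\delta,\,3\max_{l<i}|z_l^+-z_l|\}$. Induction on $i$ yields

$$R\le2^N\delta+3^{N-1}(2^N\delta+6\varepsilon R),$$

and hence $R\le6^N\delta$. This proves the first assertion.

In both cases $|z_i^+-\pi_i|\le\eta\delta$. The differences $E_i^j$ between the two sequences therefore satisfy

$$E_i^{j+1}\le\max\Big\{E_i^j,\ 3\max_{l<i}E_l^{j+1}\Big\}+\eta\delta .$$

The second assertion follows by induction on $j$ and $i$. □

### 5.2. EVALUATING A FORMULA

Let $\varphi$ be a Boolean circuit with $h$ inputs. Label the leaves of a complete binary tree of height $h$ by $\varphi(0),\dots,\varphi(2^h-1)$, and give each inner node the NAND of its children. Let $\chi\in\{0,1\}$ be the value at the root. Two levels of NAND form an OR of ANDs, so this problem includes the evaluation of alternating quantified Boolean formulas. Computing $\chi$ is therefore PSPACE-hard [Stockmeyer and Meyer 73].

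**The program.** Use registers $r_0,\dots,r_h$, initially zero, and put $r_{-1}=0$. The instruction SET $i$ performs $r_i\leftarrow\max\{r_i,1-r_{i-1}\}$, and CLEAR $i$ performs $r_i\leftarrow0$. For $g=0,\dots,2^h-1$, do the following.

step 1: if $\varphi(g)=1$, SET 0;

step 2: for $i=1,\dots,h$, if $2^{i-1}$ divides $g+1$, SET $i$ and then CLEAR $i-1$.

By induction, whenever SET $i$ is executed with $i\ge1$, register $r_{i-1}$ holds the value of the subtree of height $i-1$ just completed. Thus $r_h$ never decreases and ends at $\chi$.

Give each leaf the same number of instruction slots, a power of two between $2h+2$ and $4h+4$. There are then $2^K$ slots in all, and the last is idle. A circuit of polynomial size finds the instruction in slot $T$ from the digits of $T$.

**The clock and the gates.** The first variable is $z_1=\theta$, with walls 0 and 1 and speed 1. A *literal* is a variable $z_i$ or its complement $\bar z_i=1-z_i$. We use the Łukasiewicz operations

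$$a\odot b=\max\{0,a+b-1\},\qquad a\oplus b=\min\{1,a+b\}=1-\bar a\odot\bar b ,$$

which are AND and OR on Boolean values.

A *gate* is a variable $z_i$ with lower wall $\ell\odot\ell'$, upper wall 1 and speed $-2^i$. Here $\ell,\ell'$ are literals of the clock or of earlier gates. Start with $\theta=0$ and every gate on its lower wall. In the ideal sequence, by induction, that wall moves at most $2^{i-1}\delta$ per step and the gate stays on it. Thus any circuit in $\odot$, $\oplus$ and complements, with input $\theta$, is available as a literal.

**The control signals.** Call $[T2^{-K},(T+1)2^{-K}]$ *tick* $T$. Form the tent map iterates

$$u_0=\theta,\qquad u_{l+1}=(u_l\oplus u_l)\odot(\bar u_l\oplus\bar u_l)=\min\{2u_l,\,2-2u_l\}.$$

On each tick, $u_{K+1}$ rises linearly from 0 to 1 and returns to 0. Hence the pulse

$$P=(u_{K+1}\odot u_{K+1})\oplus(u_{K+1}\odot u_{K+1})$$

vanishes on the outer quarters of each tick and equals 1 at its midpoint.

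Inside tick $T$, the truth values of $u_l>\frac12$ for $0\le l<K$ form the Gray code of $T$. Their partial sums modulo 2 are the binary digits of $T$. Where $P>0$, we have $|u_l-\frac12|\ge2^{-K-2}$ for these $l$. The map

$$a\mapsto(a\oplus a)\odot\big(a\oplus(a\odot a)\big)=\mathrm{clip}(3a-1;0,1)$$

triples the distance from $\frac12$ until it reaches 0 or 1. So $K+1$ applications give the exact Gray code wherever $P>0$.

Feed these digits to the instruction circuit, and combine each output with $P$ by $\odot$. We obtain literals $S_i$ and $C_i'$ that equal $P$ during the ticks of SET $i$ and CLEAR $i$, respectively, and vanish otherwise.

Finally, $K$ applications of $a\mapsto a\odot a$ to $\theta$ give a signal $F$ that vanishes before the last tick and equals 1 at $\theta=1$. Put $C_i=C_i'\oplus F$.

**The memory.** After the gates come the registers $r_0,\dots,r_h$, a *latch* $\lambda$, and a companion $\lambda'$, in this order. All have speed 0. Their walls are

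$$\max\{0,\,S_i-C_i-r_{i-1}\}\le r_i\le1-C_i,\qquad r_h\le\lambda\le1,\qquad\lambda'=1+r_h-\lambda .\tag{7}$$

They start at $r_i=\lambda=0$ and $\lambda'=1$. This completes a cascade $Z$ of polynomial size, with a 0-1 starting point $z^0$.

**Lemma 5.2** Let $\delta\le2^{-K-1}$ be a power of $\frac12$, let $z^j$ be the projection sequence from $z^0$, and let $J=2N/\delta$.

(a) The latch coordinate of $z^J$ is within 0.001 of $\chi$.

(b) The point $z^J$ minimizes $-\sum m_id_iz_i$ on $Z$. All minimizers have $r_h=0$ and agree in every coordinate other than $\lambda,\lambda'$.

Proof: (a) In the ideal sequence, the clock visits the endpoints and the midpoint of every tick. During a tick of SET $i$, register $r_{i-1}$ is constant, while the lower wall of $r_i$ rises to $1-r_{i-1}$ and returns to 0. During a tick of CLEAR $i$, the upper wall of $r_i$ falls to 0 and returns to 1. The other registers have walls 0 and 1 and do not move.

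The ideal sequence thus executes the program, and clears all registers in the last tick. The latch retains the largest value taken by $r_h$, which is $\chi$. By Lemma 5.1, the error at step $J$ is at most $2N4^N\eta<0.001$.

(b) Consider projection steps from any point of $Z$. By Lemma 5.1, $\theta^+\ge\min\{1,\theta+\delta/2\}$, so the clock equals 1 from step $2/\delta$ on. Once the variables before a gate have stopped, the gate satisfies $z_i^+\le\max\{L_i,z_i-\delta/2\}$. It therefore stops on its lower wall within $2/\delta$ further steps.

When all gates have stopped, every $C_i$ equals 1, which forces all registers to zero. Leaving $\lambda,\lambda'$ unchanged is then feasible and contributes nothing to the projection distance, so they stop too. Thus a fixed point is reached within $J$ steps. Its coordinates other than $\lambda,\lambda'$ do not depend on the start. Since the fixed points are the minimizers, (b) follows. □

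## 6. COMPLEXITY OF THE LIMIT

### 6.1. THE NETWORK

Apart from the bounds $0\le z_i\le1$ and the conditions on $\lambda,\lambda'$, the constraints of $Z$ are

$$\ell+\ell'+\bar z_i\le2,\qquad S_i+\bar C_i+\bar r_{i-1}+\bar r_i\le3,\qquad r_i+C_i\le1 .$$

For $r_0$, move the constant $\bar r_{-1}=1$ to the right side. Each of these *rows* says that the complements of its literals sum to at least 1.

The following network resembles the variable and clause construction of [Even et al. 76]. Two-commodity flows were used to encode linear programs in [Itai 78]. The network has *main arcs* and *connectors*.

1. For each variable other than $\lambda,\lambda'$, origin 1 sends one unit to a separate destination. It has two internally disjoint routes, one for each literal of the variable. A route contains one main arc for each occurrence of its literal in a row. Routes begin and end with connectors, and connectors separate consecutive main arcs.

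2. On the route of the literal $r_h$, ahead of its other main arcs, insert two parallel main arcs $e,e'$ followed by a connector. Their common head is a further destination, with demand 1 from origin 1.

3. Origin 2 has a connector to the tail of each main arc. Each row has a destination with demand 1 from origin 2. It is entered by connectors from the heads of that row's main arcs.

4. An overflow destination has demand $n_0$ from origin 2, where $n_0$ is the number of main arcs. It is entered by connectors from origin 2, from all row destinations, and from the head of $e,e'$.

The network is acyclic. Commodity 1 can use only its routes. Its flow on a main arc is the value of the corresponding literal, and its flows $\lambda,\lambda'$ on $e,e'$ satisfy $\lambda+\lambda'=1+r_h$. Denote this flow by $X(z)$.

Call a feasible pair of flows *balanced* if its total is 1 on every main arc. The commodity 1 flows of balanced pairs are exactly the $X(z)$ with $z\in Z$:

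* In a balanced pair, each row's demand must pass through the row's main arcs, which gives its inequality. Also $\lambda,\lambda'\le1$, which gives $r_h\le\lambda\le1$.
* Conversely, for $z\in Z$, let commodity 2 fill each main arc to 1 through the connectors of items 3 and 4. Send all surplus to the overflow destination, and meet the rest of its demand directly. Denote this flow by $Y(z)$.

The start is the integer pair $(X(z^0),Y(z^0))$.

Choose a rational $\omega>0$ with $n_0\omega^2\le\varepsilon$. Give the main arcs of variable $i$ slope $\omega^{2i}$; the arcs of $\lambda$ and $\lambda'$ are $e$ and $e'$. Let $m_i$ be the sum of the slopes of the arcs of variable $i$. Every variable has a main arc, so $m_{i+1}\le\varepsilon m_i$. With a subscript 0 denoting restriction to main arcs,

$$\|X(z)-X(z')\|_0^2=\sum_im_i(z_i-z_i')^2 .\tag{8}$$

A main arc $j$ receives delay $w_j(t_j-1)$, and a connector receives delay $\delta^2t_j$. For the clock and each gate, add $-\delta m_id_i$ to the delay of the first connector on the route of $z_i$. Write $\delta\Lambda(\xi)$ for the resulting linear cost of a flow $\xi$. Then $\Lambda(X(z))=-\sum m_id_iz_i$, and $\Lambda$ vanishes on $\Omega_2$.

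Lastly, number the nodes in topological order, and add to each delay twice the difference between the numbers of the arc's head and tail. All free-flow times are now positive. This addition has the same cost for every flow in $\Omega_q$. It therefore affects no update, and we ignore it.

Below, $O(\cdot)$ hides constants that are independent of $\delta$ and at most $2^{p(|\varphi|)}$ for a fixed polynomial $p$. For a feasible total $t$ and $\xi,\xi'\in\Omega_q$, we have

$$c(t)\cdot(\xi-\xi')=\langle t-\mathbf 1,\xi-\xi'\rangle_0+\delta\Lambda(\xi-\xi')+O(\delta^2),\tag{9}$$

$$f(t)=\text{constant}+\tfrac12\|t-\mathbf 1\|_0^2+\delta\Lambda(t)+O(\delta^2).\tag{10}$$

### 6.2. THE MAIN THEOREM

Put $X_j=X(z^j)$ and $Y_j=Y(z^j)$, with $z^j$ as in Lemma 5.2. We first show that a sweep of BGS imitates a projection step.

**Lemma 6.1** $\|v_{2J}-Y_J\|=O(\sqrt\delta)$.

Proof: By (8), $(X_{j+1},Y_{j+1})$ minimizes $\frac12\|\xi_1-X_j\|_0^2+\delta\Lambda(\xi_1)$ over balanced pairs $(\xi_1,\xi_2)$. It therefore also minimizes the linear function

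$$G(\xi_1)=\langle X_{j+1}-X_j,\xi_1\rangle_0+\delta\Lambda(\xi_1),$$

whose coefficients are $O(\delta)$.

Dualize the balance equations in this linear program. A basic optimal dual solution and Cramer's rule give a vector $\mu$, supported on the main arcs, with $\|\mu\|=O(\delta)$ and the following properties. The flow $X_{j+1}$ minimizes $G(\xi)+\langle\mu,\xi\rangle$ on $\Omega_1$, and $Y_{j+1}$ minimizes $\langle\mu,\xi\rangle$ on $\Omega_2$.

On main arcs, $X_{j+1}+Y_j-\mathbf 1=X_{j+1}-X_j$. So (9) gives

$$c(X_{j+1}+Y_j)\cdot(X_{j+1}-\xi)\le\langle\mu,\xi-X_{j+1}\rangle+O(\delta^2)\qquad(\xi\in\Omega_1),$$

$$c(X_{j+1}+Y_{j+1})\cdot(Y_{j+1}-\xi)\le\langle\mu,\xi-Y_{j+1}\rangle+O(\delta^2)\qquad(\xi\in\Omega_2).$$

Let $E_0=v_{2j}-Y_j$, $E_1=v_{2j+1}-X_{j+1}$ and $E_2=v_{2j+2}-Y_{j+1}$. Inequality (1) with $\gamma=1$ yields

$$\|E_i\|^2+\langle E_{i-1},E_i\rangle\le\langle\mu,E_i\rangle+O(\delta^2)\qquad(i=1,2).$$

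Adding these inequalities and doubling, we obtain

$$\|E_2\|^2-\|E_0\|^2+\|E_0+E_1\|^2+\|E_1+E_2\|^2\le2\langle\mu,E_1+E_2\rangle+O(\delta^2).$$

Since $2\langle\mu,E_1+E_2\rangle\le\|\mu\|^2+\|E_1+E_2\|^2$, we have $\|E_2\|^2\le\|E_0\|^2+O(\delta^2)$. Sum over the $J=2N/\delta$ sweeps, starting from $v_0=Y_0$. □

The next lemma ensures that the answer is not erased later.

**Lemma 6.2** Some equilibrium is within $O(\sqrt\delta)$ of $(X_J,Y_J)$ in the norm $\|\cdot\|$.

Proof: Take any equilibrium, with total $t^*$. Comparing it with $(X_J,Y_J)$ in (10) gives

$$\tfrac12\|t^*-\mathbf 1\|_0^2+\delta\big(\Lambda(t^*)-\Lambda(X_J)\big)\le O(\delta^2).$$

Since $\Lambda=O(1)$ on feasible flows, $\|t^*-\mathbf 1\|_0=O(\sqrt\delta)$. Also $\Lambda(t^*)\le\Lambda(X_J)+O(\delta)$. By Lemma 5.2(b), $\Lambda(X_J)$ is the minimum of $\Lambda$ over balanced pairs. Hoffman's bound therefore places the equilibrium within $O(\sqrt\delta)$, on every arc, of a balanced pair minimizing $\Lambda$.

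By Lemma 5.2(b) again, that pair agrees with $(X_J,Y_J)$ on all main arcs except $e,e'$, and it has $r_h=0$. So in the equilibrium, the totals $t_e^*,t_{e'}^*$ and the combined commodity 1 flow $B$ on these two arcs are all $1+O(\sqrt\delta)$.

The commodities may exchange flow between the parallel arcs $e,e'$ without changing any total. Such exchanges give equilibria whose commodity 1 flow on $e$ takes any value in

$$\big[\max\{0,B-t_{e'}^*\},\ \min\{B,t_e^*\}\big].$$

The endpoints are within $O(\sqrt\delta)$ of 0 and 1. Choose the value nearest to the latch coordinate of $z^J$. All main arcs now agree with $(X_J,Y_J)$ to within $O(\sqrt\delta)$. The connectors have slope $\delta^2$ and contribute only $O(\delta)$ to the norm. □

**Theorem 6.3** From $\varphi$ one can construct in polynomial time an acyclic two-origin network, affine delays with positive rational coefficients, an integer start, and an arc $e$ with the following property. In every fair run, all sufficiently late iterates satisfy

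$$|x_{1e}-\chi|<0.01,\qquad|x_{2e}-(1-\chi)|<0.01 .$$

Consequently, for two origins and affine delays with positive slopes, it is PSPACE-complete to distinguish whether the BGS limit of a given commodity's flow on a given arc is below 0.01 or above 0.99.

Proof: The start is balanced, and $|\Lambda(\xi-\xi')|=O(\|\xi-\xi'\|_0)$ for $\xi,\xi'\in\Omega_q$. So (9) gives (3) with $\beta=O(\delta)$. By Lemmas 6.1 and 6.2, Lemma 4.2 applies with $I=2J$ and $\rho=O(\sqrt\delta)$. Its other term is

$$\beta\sqrt{40J+45}=O(\sqrt\delta).$$

In a fair run both ages eventually exceed $I$. All later iterates are thus within $O(\sqrt\delta)$ of $(X_J,Y_J)$, with a constant independent of the run.

The slope of $e$ does not depend on $\delta$. Hence a power $\delta$ of $\frac12$ with polynomially many bits makes the error on $e$ less than 0.001. Lemma 5.2(a) now gives the stated inequalities. Hardness follows, and membership in PSPACE is Theorem 3.1. □

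**Corollary 6.4** Given two rational polytopes by linear inequalities, a starting point, and $b$ in unary, it is PSPACE-hard to compute the limiting pair of the alternating Euclidean projections to within $2^{-b}$. The polytopes are not required to intersect.

Proof: Let $W=\mathrm{diag}(\sqrt{w_j})$, which is rational in our construction, and let $u_j=-a_j/w_j$. Up to a constant, $f(t)=\frac12\|t-u\|^2$. So BGS is alternating projection between $W\Omega_1$ and $W(u-\Omega_2)$. Polynomially many bits of the limit determine $\chi$. □

In particular, unless P = PSPACE, the selected equilibrium cannot in general be recovered from a secondary optimization problem that is constructed and solved in polynomial time. This remains true if that problem may depend on the start and on the method.

### 6.3. SLOPES ZERO AND ONE

By Theorem 3.1, hardness with two origins and positive slopes requires a superpolynomial slope ratio, unless P = PSPACE. If arcs of constant delay are allowed, the network itself can supply the masses.

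**Theorem 6.5** The conclusion $|x_{1e}-\chi|<0.01$ of Theorem 6.3 can also be obtained with all slopes in $\{0,1\}$, if exponentially large demands are allowed.

Proof: Put $z_0=1$ and fix a positive integer $M$. For $0\le i\le N$ and $iM\le l\le NM$, introduce a variable $y_{il}\in[0,1]$, intended to equal $2^{-l}z_i$. Impose $y_{00}=1$ and $2y_{i,l+1}=y_{il}$. Also impose all constraints of $Z$, including its bounds, with $y_{i,NM}$ in place of $z_i$ and $y_{0,NM}$ in place of 1.

Write each equation as two inequalities. Each inequality then says that a sum of literals, with repetitions allowed, is at most an integer. Build the network of section 6.1 for the variables $y_{il}$, omitting the parallel pair. The demand of a row is its number of literals minus its right side; rows with nonpositive demand are vacuous and are dropped. Give main arcs slope 1 and connectors slope 0.

Balanced pairs again correspond to $Z$, and (8) holds with $m_i=\sum_ln_{il}4^{-l}$, where $n_{il}$ counts the occurrences of $y_{il}$. We have $1\le n_{il}\le n'$ for a polynomially bounded $n'$ independent of $M$. Hence $m_{i+1}/m_i\le2n'4^{-M}$, which is at most $\varepsilon$ for a polynomially bounded $M$. Put the cost $-\delta m_id_i2^{iM}$ on the route of $y_{i,iM}$. Then (9), (10) and Lemma 6.1 hold as before, and (10) has no error term.

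The first paragraph of the proof of Lemma 6.2 shows that the main totals and the value of $\Lambda$ at an equilibrium are within $O(\sqrt\delta)$ of those at $(X_J,Y_J)$. By (10), every feasible pair with the equilibrium's main totals and value of $\Lambda$ is itself an equilibrium. Hoffman's bound for this linear system gives the conclusion of Lemma 6.2.

The proof of Theorem 6.3 now applies. Let $e$ be a main arc on which $X(z)$ equals $2^{-NM}\lambda$; the row for $\lambda\le1$ provides one. Choose $\delta$ so that the error on $e$ is below $0.001\cdot2^{-NM}$. Finally, multiply the demands, starting flows and free-flow times by $2^{NM}$. This multiplies all iterates by the same factor. □

## 7. DIRECTIONS FOR FURTHER RESEARCH

With three or more origins, the set of equilibria is no longer a single-commodity flow polytope, and the proof of Theorem 3.1 fails. It would be interesting to know whether the limit is then hard even when every arc has delay $1+t$, as in the grid problem of [Chen and Meyer 87].

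Corollary 6.4 asks for an accuracy that is exponentially small relative to the diameters of the polytopes. We do not know the complexity of locating the limit to within a fixed fraction of the diameter. We have also not treated trust regions or inexact subproblem solutions, which may change the equilibrium selected.
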